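# Sharp thresholds for the radius identity of robust metric subregularity in Gaussian linear inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of robust metric subregularity of a finite linear inequality system is at most the reciprocal of the corresponding modulus, and it can be smaller. We ask how often the two agree. Consider $m$ active constraints in $n$ variables with independent standard Gaussian coefficients, where $m\to\infty$ and $m/n\to\alpha\in(0,\infty)$. Residuals carry the supremum norm and variables carry an arbitrary deterministic norm. With probability tending to one, the two quantities agree if $\alpha<\alpha_*\approx1.2298$ or $\alpha>2$. For $\alpha_*<\alpha<2$ and the Euclidean norm, they differ by a factor bounded away from one. For general norms in this window, the outcome is decided by the proportion of constraints that support the point of the coefficient polytope nearest to the origin, provided this proportion stays away from a critical value. We compute that value, which does not depend on the norm.

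**Keywords** Radius of robust subregularity · Linear inequality systems · Calmness modulus · Gaussian polytopes · Phase transition

**Mathematics Subject Classification** 90C31 · 49J53 · 15A39 · 60D05

## 1 Introduction

This paper studies how often the radius of a stability property equals the reciprocal of its modulus. For metric regularity in finite dimensions this always happens [12], while for metric subregularity the identity breaks down [11, 16]. Camacho, Cánovas, López and Parra [5] introduced an intermediate property of linear inequality systems, *robust subregularity*. For systems with this property they proved

$$\Pi:=(\text{radius of robust subregularity})\times(\text{robust subregularity modulus})\le1,\tag{1}$$

and they gave three inequalities in the plane for which $\Pi<1$. We ask whether equality in (1) is the rule or the exception.

Consider a system $\{\bar a_t'x\le\bar b_t,\ t\in T=\{1,\dots,m\}\}$ and a feasible point $\bar x\in\mathbb R^n$. The prime denotes transposition. The space $\mathbb R^n$ has a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$, and $\mathbb R^m$ has the supremum norm. For a matrix $a$ with columns $a_t$, put
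$$\mathcal G_a(x)=a'x+\mathbb R^m_+,\qquad b_a=\bar b+(a-\bar a)'\bar x.$$
The system is robustly subregular at $\bar x$ if, for some constant $L$,
$$d\big(x,\mathcal G_a^{-1}(b_a)\big)\le L\,d\big(b_a,\mathcal G_a(x)\big)\quad\text{for all }(a,x)\text{ near }(\bar a,\bar x).$$
The *robust modulus* is the infimum of these constants. Fixing $a=\bar a$ gives the usual subregularity modulus. The *radius* is the infimum of $\max_t\|a_t-\bar a_t\|_*$ over those $a$ for which the system $(a,b_a)$ is not robustly subregular at $\bar x$.

These quantities depend only on the active constraints, so we assume that all $m$ constraints are active. We take the $\bar a_t$ to be independent standard Gaussian vectors and write $P$ for their convex hull. In asymptotic statements $m\to\infty$ and $m/n\to\alpha\in(0,\infty)$. The norm is deterministic and may depend on $m$. We write "w.h.p." for "with probability tending to one".

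Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define $\gamma_*>0$ and $\alpha_*$ by
$$(1+2\gamma_*^2)\Phi(\gamma_*)+2\gamma_*\varphi(\gamma_*)=1,\qquad \alpha_*=\frac2{1+\Phi(\gamma_*)}.\tag{2}$$
Numerically, $\gamma_*\approx0.3220$ and $\alpha_*\approx1.2298$. Our main result, Theorem 4, has three parts.

- If $\alpha\notin[\alpha_*,2]$, then $\Pi=1$ w.h.p. for every choice of norms.
- If $\alpha_*<\alpha<2$, let $J$ be the number of constraints supporting the point of $P$ nearest to the origin. There is a number $\varrho(\alpha)$, the same for all norms, with the following property. W.h.p., $\Pi=1$ if $J/m$ lies below $\varrho(\alpha)$ by a fixed amount, and $\Pi$ is bounded away from $1$ if $J/m$ lies above it by a fixed amount.
- For every $\alpha\in(\alpha_*,2)$, the Euclidean norm falls in the second case and suitable ellipsoidal norms fall in the first.

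Thus, in the Euclidean norm, the identity is lost and then recovered as constraints are added. There is also a computational consequence. The known formula for the subregularity modulus [8] is a maximum over a family of index sets that can be exponentially large. For $\alpha<\alpha_*$ it reduces w.h.p. to one convex program, and one linear feasibility problem certifies the result.

The closest earlier result is (1), together with its example [5, Corollary 3 and Example 3]. Probabilistic analyses of conditioning, such as [1, 4], concern the distance to ill-posedness, which corresponds to the first factor of $\Pi$. When $0\notin P$, that factor is the margin of a maximum-margin classifier. Its Euclidean limit is given by Gardner's formula [15, 21, 22]; see [19, 20] for other norms and data models. Donoho and Tanner [10] found the threshold for a *prescribed* set of random vectors to span a face of the cone generated by all of them. Our question reduces to a face problem for a set *selected by an optimization problem*. To our knowledge, neither that problem nor the typical behavior of $\Pi$ has been studied.

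Several tools are borrowed. We use Gordon's inequality [17] to locate optimizers, as in [22, 23]. The count of supporting constraints follows Campi and Garatti [6, 14]. Conditioning a Gaussian matrix on linear observations is familiar from [3], and a conditional use of Gordon's inequality appears in [9]. The determinant weight in Lemma 4 is of Kac–Rice type [2].

Section 2 collects known results. Section 3 reduces the identity $\Pi=1$ to a linear system. Section 4 describes the nearest point of $P$ for an arbitrary norm, and Section 5 derives the thresholds. Section 6 summarizes the results and lists what remains open.

## 2 Preliminaries

From now on we drop the bars from the coefficients, and $A$ is the $m\times n$ matrix with rows $a_t'$. We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance. The Euclidean unit sphere is $\mathbb S^{k-1}$, its nonnegative part is $\mathbb S^{k-1}_+$, and $\mathbf 1$ is a vector of ones. Inequalities between vectors, and the positive and negative parts $y_+,y_-$, are coordinatewise. For $I\subset T$, the symbols $A_I$ and $y_I$ denote restrictions, $\#I$ is the cardinality, $I^c=T\setminus I$, and $P_I=\operatorname{conv}\{a_t:t\in I\}$.

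Let $\mathcal D$ be the family of sets $I$ for which $A_Id=\mathbf 1$, $A_{I^c}d<\mathbf 1$ has a solution. Let $\mathcal D^0$ be the family for which $A_Id=0$, $A_{I^c}d<0$ has a nonzero solution.

**Theorem 1** *The following statements hold for every matrix $A$.*

*(i) ([8, 18]; see [5, Theorems 1 and 2].) The union $\bigcup_{I\in\mathcal D}P_I$ is the end set $E=\{v\in P: rv\notin P\text{ for all }r>1\}$. The subregularity modulus is $1/d_*(0,E)$.*

*(ii) ([5, Theorems 4–6].) Robust subregularity holds if and only if $0\notin\operatorname{bd}P$. In that case the radius is $d_*(0,\operatorname{bd}P)$ and the robust modulus is $1/d_*\big(0,\bigcup_{I\in\mathcal D\cup\mathcal D^0}P_I\big)$.*

*(iii) ([7].) If $0\notin P$, the modulus of metric regularity is $1/d_*(0,P)$.*

**Theorem 2** (Wendel [24]) *The probability that $N\ge1$ independent standard Gaussian vectors in $\mathbb R^k$ lie in some open half-space bounded by a hyperplane through the origin is $2^{1-N}\sum_{i=0}^{k-1}\binom{N-1}{i}$.*

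In particular, $0\notin P$ w.h.p. if $\alpha<2$, and $0\in P$ w.h.p. if $\alpha>2$.

**Lemma 1** (A form of Gordon's inequality) *Let $G\in\mathbb R^{p\times q}$, $g\in\mathbb R^p$ and $h\in\mathbb R^q$ have independent standard Gaussian entries. For every closed set $\mathcal M\subset\mathbb S^{q-1}\times\mathbb R^p$,*
$$\mathbb P\big(\exists(v,w)\in\mathcal M:\ Gv=w\big)\le2\,\mathbb P\big(\exists(v,w)\in\mathcal M:\ |g-w|\le h'v\big).$$

*Proof* Gordon's theorem [17] concerns finite centered Gaussian arrays $X_{ij}$ and $Y_{ij}$ such that $\mathbb EX_{ij}X_{kl}\ge\mathbb EY_{ij}Y_{kl}$, with equality when $i=k$. It states that, for any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$.

Take $i=(v,w)$ and $j=y\in\mathbb S^{p-1}$. Put $X_{ij}=y'Gv+\xi$, $Y_{ij}=y'g-h'v$ and $c_{ij}=y'w$, where $\xi$ is a further independent standard Gaussian. The difference of covariances is $(1-y'\tilde y)(1-v'\tilde v)$, so the hypotheses hold.

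For compact $\mathcal M$, finite approximation shows that $\min_{\mathcal M}|Gv-w|+\xi$ dominates $\min_{\mathcal M}(|g-w|-h'v)$. Since $\mathbb P(\xi\le0)=1/2$, the claim follows. A closed set is an increasing union of compact sets. □

We also use Gaussian concentration: a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and it deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$.

For $y\in\mathbb R^m$ and a random variable $X$, let $\mathcal W(y,X)$ be the quadratic Wasserstein distance between the empirical law of the coordinates of $y$ and the law of $X$. It bounds the difference of their means and the difference of their root mean squares. It is $m^{-1/2}$-Lipschitz in $y$, and it does not increase when a $1$-Lipschitz function is applied to both laws. For an independent sample from $X$ it tends to zero in probability, uniformly over laws with bounded third absolute moments [13].

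Finally, $Z$ and $H$ denote independent standard normal variables, and
$$M_1(c)=\mathbb E(c+Z)_+=c\Phi(c)+\varphi(c),\qquad M_2(c)=\mathbb E(c+Z)_+^2=\Phi(c)+cM_1(c),$$
$$\beta(c)=cM_1(c)/\sqrt{M_2(c)}.$$
The function $M_2$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and $M_2(0)=1/2$. For $\alpha<2$ we set
$$\theta=1/\alpha,\qquad \Gamma=M_2^{-1}(\theta)>0.$$

## 3 On the equality between radius and reciprocal modulus

Let $\Delta$ be the unit simplex of $\mathbb R^m$. By the minimax theorem,
$$\delta=\delta(A):=d_*(0,P)=\min_{\mu\in\Delta}\|A'\mu\|_*=\max_{\|y\|\le1}\min_{\mu\in\Delta}\mu'Ay.\tag{3}$$

**Lemma 2** *Almost surely on $\{0\notin P\}$, problem (3) has a unique saddle point $(y^0,\mu^0)$, and $a_t'y^0>\delta$ whenever $\mu^0_t=0$.*

*Proof* The function $\delta(\cdot)$ is Lipschitz, so it is almost surely differentiable at $A$. For any saddle point and all $v\in\mathbb R^n$, $w\in\mathbb R^m$,
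$$\delta(A+\mathbf 1v')\ge\delta+v'y^0,\qquad \delta\big(\operatorname{diag}(e^{w_t})A\big)\le\delta\Big/\sum_t\mu^0_te^{-w_t}.$$
Equality holds at $v=0$ and $w=0$. The gradients of the left-hand sides there are therefore $y^0$ and $\delta\mu^0$, which proves uniqueness.

Let $I$ be the support of $\mu^0$. Then $(y^0,\mu^0_I)$ is a saddle point for $A_I$, so $y^0\neq0$ and $\delta$ are almost surely functions of $A_I$. For each fixed $I$ and $t\notin I$, the independent vector $a_t$ satisfies $a_t'y^0=\delta$ with probability zero. □

On $\{0\notin P\}$ we reserve the notation
$$x=\frac{y^0}{|y^0|},\quad \lambda=\frac{\mu^0}{|\mu^0|},\quad u=A'\lambda,\quad \gamma=\min_ta_t'x,\quad D=\{t:\lambda_t>0\},\quad J=\#D.$$
Thus
$$A_Dx=\gamma\mathbf 1,\quad A_{D^c}x>\gamma\mathbf 1,\quad \gamma=\delta\|x\|,\quad \|u\|_*=\delta\,\mathbf 1'\lambda,\quad u'x=\gamma\,\mathbf 1'\lambda.\tag{4}$$

**Remark 1** Fix $I\subset T$. Up to a null set, the event $\{0\notin P,\ D=I\}$ consists of two conditions. First, $0\notin P_I$ and the multiplier for $A_I$ has full support. Second, $a_t'x>\gamma$ for $t\notin I$, where $x$ and $\gamma$ are computed from $A_I$. Hence, given $D$ and $A_D$, the other rows are independent standard Gaussian vectors conditioned on $a_t'x>\gamma$.

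**Proposition 1** *Almost surely, the system is robustly subregular and its robust modulus equals its subregularity modulus. Moreover, almost surely, $\Pi=1$ if $0\in P$, while for $0\notin P$ we have $\Pi=1$ if and only if*
$$A_Dz=0,\quad A_{D^c}z>0\qquad\text{for some }z\in\mathbb R^n.\tag{5}$$

*Proof* Almost surely, any set of rows contained in a hyperplane through the origin is linearly independent. This excludes $0\in\operatorname{bd}P$.

It also gives $\mathcal D^0\subset\mathcal D$. Indeed, if $d$ shows that $I\in\mathcal D^0$, choose $y$ with $A_Iy=\mathbf 1$. Then $y+rd$ shows that $I\in\mathcal D$ for large $r$. By Theorem 1 the two moduli agree.

If $0\in P$, then $0\in\operatorname{int}P$, so $E=\operatorname{bd}P$ and $\Pi=1$. If $0\notin P$, then $\Pi=\delta/d_*(0,E)$. By uniqueness of $\mu^0$, this equals $1$ exactly when $D\subset I$ for some $I\in\mathcal D$. If $d$ corresponds to such an $I$, then $z=x-\gamma d$ solves (5). Conversely, if $z$ solves (5), then $d=x/\gamma-rz$ shows that $D\in\mathcal D$ for large $r$. □

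**Proposition 2** *For the Euclidean norm and $1\le j\le\min\{n,m-1\}$,*
$$\mathbb P(\Pi=1\mid 0\notin P,\ J=j)=2^{1-(m-j)}\sum_{i=0}^{n-j-1}\binom{m-j-1}{i}.$$

*Proof* Here $x=u/|u|$ is orthogonal to $\ker A_D$, which has dimension $n-j$. By Remark 1, the projections of the other $m-j$ rows on this kernel are conditionally independent standard Gaussian vectors. Apply Theorem 2 to (5). □

For other norms $x$ need not be orthogonal to $\ker A_D$, and the projected rows are biased. The next two sections measure the effect of this bias. They also bound $\Pi$ away from $1$ when the threshold is exceeded.

## 4 The nearest point for an arbitrary norm

### 4.1 Almost optimal multipliers

In this subsection $\alpha<2$, and we work on the event $\{0\notin P\}$. Constants in $O(\cdot)$ depend only on $\theta$. For $\eta>0$ put
$$\Lambda_\eta=\{\mu\in\mathbb S^{m-1}_+:\ \|A'\mu\|_*\le(1+\eta)\,\delta\,\mathbf 1'\mu\}.$$
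This set contains $\lambda$. Call a pair $(\mu,v)\in\mathbb S_+^{m-1}\times\mathbb R^n$ *$(c,\varepsilon)$-typical* if
$$\mathcal W\big(\sqrt{mM_2(c)}\,\mu,\ (c+Z)_+\big)<\varepsilon,\qquad \Big|\frac{|v|^2}m-\big(\theta-M_2(c)+\beta(c)^2\big)\Big|<\varepsilon.\tag{6}$$

The next lemma does not require $\gamma$ to concentrate around a deterministic value.

**Lemma 3** *For every $\varepsilon>0$ there is $\eta=\eta(\theta,\varepsilon)>0$ such that w.h.p. $\gamma\le\Gamma+\varepsilon$ and $(\mu,A'\mu)$ is $(\gamma,\varepsilon)$-typical for all $\mu\in\Lambda_\eta$.*

*Proof* Let $\Omega_r=\{y\in\mathbb S^{n-1}:\|y\|\le r\}$. For nonempty compact $\Omega\subset\mathbb S^{n-1}$, define its width by
$$\operatorname{w}(\Omega)=\mathbb E\max_{y\in\Omega}g'y\in[0,\sqrt n],$$
where $g$ is standard Gaussian. Fix a small $\eta\in(0,1)$. For each integer $i\ge0$, let $L_i$ be the set of $r$ such that $\Omega_r\ne\emptyset$ and
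$$i\eta\le \operatorname{w}(\Omega_r)/\sqrt m<(i+1)\eta.$$
Only the boundedly many $i\le\sqrt{n/m}/\eta$ occur. We may therefore fix $i$ and work on the event $\|x\|\in L_i$.

Let $\Omega^-$ be the intersection of the sets $\Omega_r$, $r\in L_i$, and let $\Omega^+$ be the closure of their union. Both are deterministic, nonempty and compact. By monotone convergence their widths lie in $[i\eta\sqrt m,(i+1)\eta\sqrt m]$. On our event, $x\in\Omega^+$ and $\|y\|\le\|x\|$ for all $y\in\Omega^-$.

*Step 1: a bound on $\gamma$.* Define $c_i$ by $\sqrt{M_2(c_i)}=(i+3)\eta$. Apply Lemma 1 to $A$ and $\Omega^+\times\{w:w\ge c_i\mathbf 1\}$. In the auxiliary problem,
$$\min_w|g-w|/\sqrt m=|(c_i\mathbf 1-g)_+|/\sqrt m\to(i+3)\eta$$
in probability, whereas $\max_{v\in\Omega^+}h'v\le(i+2)\eta\sqrt m$ w.h.p. Hence $\gamma<c_i$ outside an event of vanishing probability. In particular $\sqrt{M_2(\gamma)}\le\sqrt{n/m}+3\eta$, which gives the first claim for small $\eta$.

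*Step 2: typicality.* For $\mu\in\Lambda_\eta$, (4) shows that $v=A'\mu$ and $c=\gamma$ satisfy
$$\max_{y\in\Omega^-}v'y\le(1+\eta)\,c\,\mathbf 1'\mu.\tag{7}$$
Let $\mathcal M$ consist of the pairs $(\mu,v)\in\mathbb S^{m-1}_+\times\mathbb R^n$ which, for some $c\in[0,c_i]$, satisfy (7) and are not $(c,\varepsilon)$-typical. This set is closed. By Lemma 1 for $A'$, it suffices to show that w.h.p. no pair in $\mathcal M$ satisfies $|g-v|\le h'\mu$. Here $g\in\mathbb R^n$ and $h\in\mathbb R^m$.

Let $y$ maximize $g'y$ over $\Omega^-$. W.h.p.,
$$g'y\ge(i-1)\eta\sqrt m,\qquad \mathcal W(h,Z)\le\eta,\qquad \big||g|^2/m-\theta\big|\le\eta.$$
Suppose that $c\in[0,c_i]$, that (7) holds, and that $|g-v|\le h'\mu$. With $k=(h+c\mathbf 1)_+$ we obtain
$$g'y-\eta c\,\mathbf 1'\mu\ \le\ y'(g-v)+c\,\mathbf 1'\mu\ \le\ |g-v|+c\,\mathbf 1'\mu\ \le\ k'\mu\ \le\ |k|.\tag{8}$$
The first term is at least $(i-1-c)\eta\sqrt m$, and $c=O(1)$. Since $\mathcal W(k,(c+Z)_+)\le\eta$, the last term is within $\eta\sqrt m$ of $\sqrt{mM_2(c)}\le(i+3)\eta\sqrt m$. Hence all five terms of (8) equal $\sqrt{mM_2(c)}+O(\eta\sqrt m)$.

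Comparing the last two terms gives
$$\big||k|\mu-k\big|^2=2|k|\,(|k|-k'\mu)=O(\eta m).$$
So the first error in (6) is $O(\sqrt\eta)$, and $c\,\mathbf 1'\mu=(\beta(c)+O(\sqrt\eta))\sqrt m$.

Comparing the first two terms gives $v'y=c\,\mathbf 1'\mu+O(\eta\sqrt m)$. Comparing the second and third shows that the component of $g-v$ orthogonal to $y$ has length $O(\sqrt{\eta m})$. Therefore
$$|v|^2=(v'y)^2+|g|^2-(g'y)^2+O(\sqrt\eta\,m)=m\big(\beta(c)^2+\theta-M_2(c)+O(\sqrt\eta)\big).$$
For small $\eta$ the pair is $(c,\varepsilon)$-typical, as required. □

**Proposition 3** *For every $\varepsilon>0$ there is $\eta=\eta(\theta,\varepsilon)>0$ such that the following statements hold w.h.p.*

*(i) $|J/m-\Phi(\gamma)|\le\varepsilon$ and $\mathcal W(Ax,\max\{\gamma,Z\})\le\varepsilon$.*

*(ii) Every $\mu\in\Lambda_\eta$ vanishes at no more than $2\varepsilon m$ indices of $D$.*

*(iii) If the norm is Euclidean, then $\delta=\gamma$ and $|\gamma-\Gamma|\le\varepsilon$.*

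*Proof* We first bound $J$ from above by the argument of [6, 14]. For a Borel set $B$, let $\nu_j(B)$ be the probability that a system of $j$ Gaussian rows has $0\notin P$, a multiplier of full support, and $\gamma\in B$. By Remark 1, a system of $N\ge j$ rows in the same normed space satisfies
$$\mathbb P(J=j,\ \gamma\in B)=\int_B\binom Nj(1-\Phi(c))^{N-j}\,d\nu_j(c)\le1.$$
Take $B=\{c:\Phi(c)\le j/m-\varepsilon\}$, where $j\le m$. Passing from $N-1$ to $N$ multiplies the integrand by $(1-\Phi(c))/(1-j/N)$. For $c\in B$ and $m<N\le(1+\varepsilon/2)m$, this factor is at least $1+\varepsilon/2$. Summing over $j$ gives
$$\mathbb P\big(J/m\ge\Phi(\gamma)+\varepsilon\big)\le m(1+\varepsilon/2)^{-\lfloor\varepsilon m/2\rfloor}\to0.\tag{9}$$

Now apply Lemma 3 with a tolerance $\varepsilon_1$ much smaller than $\varepsilon$, and let $\mu\in\Lambda_\eta$. By convexity, $(\mu+\lambda)/|\mu+\lambda|$ also belongs to $\Lambda_\eta$. The coordinates of every element of $\Lambda_\eta$ sum to
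$$\big(M_1(\gamma)+O(\varepsilon_1)\big)\sqrt{m/M_2(\gamma)}.$$
Hence $|\mu+\lambda|=2-O(\varepsilon_1)$, and so $|\mu-\lambda|^2=O(\varepsilon_1)$.

By (6), for small $\varepsilon_1$, at least $(\Phi(\gamma)-\varepsilon/2)m$ coordinates of $\sqrt{mM_2(\gamma)}\,\lambda$ exceed $\varepsilon/4$. The vector $\mu$ can vanish at only $O(\varepsilon_1/\varepsilon^2)m$ of them. For small $\varepsilon_1$ it is therefore positive at $(\Phi(\gamma)-\varepsilon)m$ or more indices of $D$. Together with (9), this proves (ii) and the first part of (i).

The coordinates of $Ax$ in $D$ equal $\gamma$. By Remark 1, the others are conditionally an independent sample from the law of $Z$ given $Z>\gamma$. Since $\gamma$ is bounded w.h.p. and $J/m-\Phi(\gamma)\to0$ in probability, the second part of (i) follows.

For the Euclidean norm, (4) gives $\delta=\gamma$ and $|u|=\gamma\,\mathbf 1'\lambda$. Then (6) yields $\theta-M_2(\gamma)=O(\varepsilon_1)$, which proves (iii). □

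Statement (iii) is Gardner's formula [15, 21, 22].

### 4.2 Conditioning on the optimal pair

Call a tuple $\omega=(x,\lambda,s,u)\in\mathbb S^{n-1}\times\mathbb S_+^{m-1}\times\mathbb R^m\times\mathbb R^n$ *admissible* if $\lambda's=u'x$ and the number $\gamma=\min_ts_t$ is positive and attained exactly on the support $D$ of $\lambda$. Let $\mathbb Q_\omega$ be the law of
$$A=sx'+\lambda u'-(u'x)\lambda x'+Q,\tag{10}$$
where $Q$ is standard Gaussian in the space of matrices with $Qx=0$ and $Q'\lambda=0$.

For deterministic $x$ and $\lambda$, this is the Gaussian law conditioned on $Ax=s$ and $A'\lambda=u$. Our optimal pair depends on $A$, so its conditional law needs a correction.

**Lemma 4** *Suppose that the norm is polyhedral. On $\{0\notin P\}$, the conditional law of $A$ given $\omega=(x,\lambda,Ax,A'\lambda)$ has a density with respect to $\mathbb Q_\omega$ whose $L^2(\mathbb Q_\omega)$ norm is at most $2m$. In particular, an event of $\mathbb Q_\omega$-probability at most $m^{-3}$ has conditional probability at most $2m^{-1/2}$.*

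*Proof* Let $F$ be the face of the unit ball that contains $x/\|x\|$ in its relative interior. Let $V$ be its linear span, and let $c_F\in V$ satisfy $c_F'y=1$ on $F$. Denote by $N:V\to\mathbb R^D$ the restriction of $A_D$.

By (4), the functional $u$ attains its maximum over the unit ball at $x/\|x\|$, so it is constant on $F$. Therefore
$$N(x/\gamma)=\mathbf 1,\qquad N'(\lambda_D/\|u\|_*)=c_F.$$
A fixed nonzero vector almost surely lies outside the range of a Gaussian matrix with more rows than columns. Since there are finitely many pairs $(D,F)$, it follows that $\dim V=\#D$ almost surely.

Fix a deterministic pair $(D,F)$ with $\dim V=\#D=j$. For almost every $A$, define $\xi=N^{-1}\mathbf 1$ and $\zeta=(N')^{-1}c_F$, and extend $\zeta$ by zeros. Note that $\mathbf 1'\zeta=c_F'\xi$. By duality in (3), the event that $(D,F)$ is the optimal pair is, up to a null set,
$$\xi/\|\xi\|\in\operatorname{ri}F,\qquad \zeta_D>0,\qquad A\xi\ge\mathbf 1,\qquad \|A'\zeta\|_*\le1.$$
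This event is determined by $\omega_0=(\xi,\zeta,A\xi,A'\zeta)$, and also by $\omega$. On it, $\omega$ and $\omega_0$ determine each other. It therefore suffices to find the law, given $\omega_0$, of the compression $Q$ of $A$ to a map $\xi^\perp\to\zeta^\perp$.

Split $A$ into four blocks according to $V\oplus V^\perp$ and $\mathbb R^D\oplus\mathbb R^{D^c}$. The three blocks other than $N$ are independent of $N$. Given $N$, their compressions are orthogonal to, and hence independent of, their contributions to $A\xi$ and $A'\zeta$. Given $\omega_0$, these compressions are thus standard Gaussian and independent of the compression $Q_0$ of $N$. The law of $Q_0$ depends only on $(\xi,\zeta)$.

We may assume $j\ge2$. Choose orthonormal bases of $\mathbb R^D$ and $V$ whose first vectors point along $\mathbf 1$ and $c_F$. Almost every $N$ can be written uniquely as
$$N=\begin{pmatrix}\ell+p'Uq&-p'U\\-Uq&U\end{pmatrix}=\ell e_1e_1'+\begin{pmatrix}-p'\\ \mathrm{Id}\end{pmatrix}U\begin{pmatrix}-q&\mathrm{Id}\end{pmatrix},$$
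with $U$ of order $j-1$. Then
$$\xi=\frac{\sqrt j}{\ell}\binom1q,\qquad \zeta_D=\frac{|c_F|}{\ell}\binom1p,$$
so fixing $(\xi,\zeta)$ means fixing $(\ell,p,q)$. The map $(\ell,p,q,U)\mapsto N$ has Jacobian of absolute value $(\det U)^2$.

For fixed $(\ell,p,q)$, the map $U\mapsto Q_0$ is an affine bijection. The squared Frobenius norms of $N$ and $Q_0$ differ by a constant. Also, $\det U$ is a constant multiple of $\det(Q_0-K)$, where $K$ is the compression of $\ell e_1e_1'$. Hence the required density is proportional to $\det(Q_0-K)^2$, and $K$ has rank at most one.

After a rotation, $K$ has at most one nonzero entry. Then $\det(Q_0-K)=X+Y$, where $X=\det Q_0$ and $Y$ is a multiple of a cofactor. Under the Gaussian law, changing the sign of the deleted row shows that $\mathbb EXY=0$.

A squared Gaussian determinant of order $k$ is a product of independent variables $\chi_1^2,\dots,\chi_k^2$. Thus
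$$\frac{\mathbb E\det^4}{(\mathbb E\det^2)^2}=\frac{(k+1)(k+2)}2\le j^2\qquad(k\le j-1).$$
It follows that
$$\|X+Y\|_{L^4}\le\sqrt j\,\big(\|X\|_{L^2}+\|Y\|_{L^2}\big)\le\sqrt{2j}\,\|X+Y\|_{L^2}.$$
The $L^2$ norm of the density is therefore at most $2j\le2m$. The last assertion is the Cauchy–Schwarz inequality. □

## 5 Thresholds

Assume $\alpha<2$ until Theorem 4. Put
$$R(c,r)=\mathbb E\big[(H+rZ)_-^2\,1_{\{Z>c\}}\big].$$
For $0\le c<\Gamma$ define
$$\Xi(c)=\Phi(c)+\inf_{r\ge0}\Big\{R(c,r)+r^2c^2\Big(\Phi(c)+\frac{M_1(c)^2}{\theta-M_2(c)}\Big)\Big\},\tag{11}$$
and set $\Xi(c)=(1+\Phi(\Gamma))/2$ for $c\ge\Gamma$.

**Lemma 5** *The function $\Xi$ is continuous on $[0,\infty)$ and strictly increasing on $[0,\Gamma]$, and $\Xi(0)=1/2$. Moreover, $\Xi(\Gamma)<\theta$ if $\alpha<\alpha_*$, and $\Xi(\Gamma)>\theta$ if $\alpha_*<\alpha<2$.*

*Proof* For $r,c\ge0$, the derivative of $\Phi(c)+R(c,r)$ in $c$ is
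$$\varphi(c)\big(1-\mathbb E(H+rc)_-^2\big)\ge\varphi(c)/2.$$
The coefficient $k(c)$ of $r^2$ in (11) increases from $0$ to $\infty$. Hence $\Xi-\Phi/2$ is nondecreasing on $[0,\Gamma)$.

For $c>0$ the infimum can be restricted to $r\le k(c)^{-1/2}$. This gives continuity on $(0,\Gamma)$, and also at $\Gamma$, since $R(c,0)=(1-\Phi(c))/2$. Letting $r\to\infty$ gives $\Xi(0)=1/2$. Continuity at $0$ follows from monotonicity and upper semicontinuity.

Finally,
$$2(\theta-\Xi(\Gamma))=\Phi(\Gamma)+2\Gamma M_1(\Gamma)-1.$$
The right-hand side increases with $\Gamma$. By (2) it vanishes at $\Gamma=\gamma_*$, where $\theta=1/\alpha_*$. □

**Definition 1** For $\alpha_*<\alpha<2$, let $\gamma_{\rm cr}\in(0,\Gamma)$ be the unique solution of $\Xi(c)=\theta$. The *critical proportion* is $\varrho(\alpha)=\Phi(\gamma_{\rm cr})$.

To bound $\Pi$ away from $1$ we use the following strengthened negation of (5):
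$$\text{every }z\ne0\text{ with }Az\ge0\text{ has }a_t'z>0\text{ for more than }\eta m\text{ indices }t\in D.\tag{12}$$
Call an admissible tuple *$\eta$-balanced* if $(\lambda,u)$ is $(\gamma,\eta)$-typical and each of the numbers
$$1/m,\qquad |n/m-\theta|,\qquad \gamma-\Gamma,\qquad |\#D/m-\Phi(\gamma)|,\qquad \mathcal W(s,\max\{\gamma,Z\})$$
is at most $\eta$.

**Lemma 6** *For every $\varepsilon>0$ there is $\eta=\eta(\theta,\varepsilon)>0$ such that the following statements hold for every $\eta$-balanced tuple $\omega$.*

*(i) If $\Xi(\gamma)\le\theta-\varepsilon$, then (5) has $\mathbb Q_\omega$-probability at least $1-m^{-3}$.*

*(ii) If $\Xi(\gamma)\ge\theta+\varepsilon$, then (12) has $\mathbb Q_\omega$-probability at least $1-m^{-3}$.*

*Proof* Otherwise there is a sequence of counterexamples to one of the two statements with $\eta\to0$, and hence $m\to\infty$. We may assume that $\gamma\to c\in[0,\Gamma]$. Below, $\Phi$ and $\beta$ are evaluated at $c$.

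*Step 1: the auxiliary vectors.* Write
$$\beta_m=u'x,\qquad u=\beta_mx+\tau_me,\qquad b=s-\beta_m\lambda,$$
where $\tau_m\ge0$ and $e\perp x$ is a unit vector. Then $b\perp\lambda$ and $\beta_m=\gamma\,\mathbf 1'\lambda>0$. By (6),
$$\beta_m/\sqrt m\to\beta,\qquad \tau_m/\sqrt m\to\tau:=\sqrt{\theta-M_2(c)}.$$
Formula (10) becomes
$$A=sx'+\tau_m\lambda e'+Q.\tag{13}$$

Let $C=\{y\in\mathbb R^m:y_D=0,\ y_{D^c}\ge0\}$. Let $g$ and $h$ be independent standard Gaussian vectors in $\lambda^\perp$ and $x^\perp$, respectively. We have $|b_D|^2=\gamma^2\#D-\beta_m^2$ and $b_{D^c}=s_{D^c}$. Since the tuples are balanced,
$$\frac1m\,\mathbb E\operatorname{dist}(g+rb,C)^2\to f(r):=\Phi+r^2(c^2\Phi-\beta^2)+R(c,r)\qquad(r\in\mathbb R).$$
For $r\ge0$ we have $R(c,-r)\ge R(c,r)$. Substituting in (11) therefore gives
$$\Xi(c)=\inf_{r\in\mathbb R}\Big\{f(r)+\frac{\theta\beta^2r^2}{\tau^2}\Big\}\ \text{ if }\tau>0,\qquad \Xi(c)=f(0)\ \text{ if }\tau=0.\tag{14}$$

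Outside an event of probability $o(m^{-3})$, the following estimates hold with deterministic error bounds:
$$\begin{gathered}\operatorname{dist}(g+rb,C)=\sqrt{mf(r)}+o(\sqrt m)\quad\text{uniformly for bounded }r,\\ |h|=\sqrt{m\theta}+o(\sqrt m),\quad e'h=o(\sqrt m),\quad |g|=O(\sqrt m),\quad \max_{\#S\le\eta m}|g_S|=o(\sqrt m).\end{gathered}\tag{15}$$
Indeed, each quantity is $1$-Lipschitz in $g$ or $h$, so it is within $m^{1/4}$ of its mean except with probability $2e^{-\sqrt m/2}$. For uniformity in $r$, use the grid $m^{-1}\mathbb Z\cap[-m,m]$ and the bound $|b|=O(\sqrt m)$. The mean of the last maximum is at most $\sqrt k+\sqrt{2\log\binom mk}=o(\sqrt m)$, where $k=\lceil\eta m\rceil$.

By Lemma 1, it now suffices in each case to show that the auxiliary inequality has no solution when (15) holds and $m$ is large.

*Step 2: statement (i).* If (5) fails, Motzkin's theorem of the alternative gives $\pi$ with $A'\pi=0$, $\pi_{D^c}\le0$ and $\pi_{D^c}\ne0$. After scaling, $\pi=q\lambda+\mu$, where $\mu\perp\lambda$ is a unit vector in the polar cone of $C$. By (13),
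$$q=-b'\mu/\beta_m,\qquad Q'\mu=-q\tau_me.$$
As $\mu$ ranges over these unit vectors, the pairs $(\mu,-q\tau_me)$ form a compact set. The auxiliary inequality of Lemma 1 for $Q'$ is
$$|h+q\tau_me|\le g'\mu.\tag{16}$$

Since $\Xi(c)<\theta$, we can choose $r\ge0$ and $p\in[0,1)$ such that
$$f(r)<\theta(1-p^2),\qquad r\beta_m\le p\tau_m\ \text{ for large }m.$$
If $\tau>0$, take $r$ from (14) and $p$ slightly larger than $r\beta/\tau$. If $\tau=0$, take $r=p=0$. Then
$$g'\mu=(g+rb)'\mu+rq\beta_m\le\operatorname{dist}(g+rb,C)+p|q|\tau_m.$$
On the other hand, splitting $h$ along $e$ and using the Cauchy–Schwarz inequality gives
$$|h+q\tau_me|\ge\sqrt{1-p^2}\,|h|+p|q|\tau_m-2|e'h|.$$
By (15), these two bounds exclude (16) for large $m$.

*Step 3: statement (ii).* Here $\Xi(c)>\theta>1/2$, so $c>0$ and $\beta>0$. Let $C_\eta$ be the set of vectors $y\ge0$ with at most $\eta m$ nonzero coordinates in $D$.

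Suppose that $z\neq0$ and $Az\in C_\eta$. For large $m$, the vector $z$ is not a multiple of $x$, because $s>0$. After positive scaling, $z=rx+v$ with $v\perp x$ and $|v|=1$. By (13), the vector $w=Qv\in\lambda^\perp$ satisfies
$$y:=w+rs+\tau_m(e'v)\lambda\in C_\eta.\tag{17}$$
Let $\mathcal M$ be the set of pairs $(v,w)$, with $v\in x^\perp$ a unit vector and $w\in\lambda^\perp$, that satisfy (17) for some $r$. It is closed, because $C_\eta$ is closed and a vanishing coordinate of $y$ determines $r$.

Suppose that, for infinitely many terms of our sequence, (15) holds and some pair in $\mathcal M$ satisfies $|g-w|\le h'v$. Then $|w|=O(\sqrt m)$. Let $S=\{t\in D:y_t\ne0\}$. Restricting (17) to $D\setminus S$ gives
$$|r|\gamma\sqrt{\#D-\#S}=O(\sqrt m).$$
Hence $r=O(1)$ and $|y|=O(\sqrt m)$. Along a subsequence, $r\to r_0$ and $e'v\to p$.

Convergence in $\mathcal W$ makes the squared coordinates of $\sqrt m\,\lambda$ uniformly integrable. Since $\#S=o(m)$, we get $|\lambda_S|\to0$ and $|b_S|=o(\sqrt m)$. Thus
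$$r\beta_m+\tau_me'v=\lambda'y=\lambda_S'y_S=o(\sqrt m),$$
and so
$$r_0\beta+\tau p=0.\tag{18}$$

Next, $g-w=g+rb-y+(\lambda'y)\lambda$, and $y$ agrees outside $S$ with a point of $C$. By (15),
$$|g-w|\ge\operatorname{dist}(g+rb,C)-|(g+rb)_S|-|\lambda'y|=\sqrt{mf(r_0)}+o(\sqrt m).$$
Also $h'v\le|h|\sqrt{1-(e'v)^2}+|e'h|$. In the limit,
$$f(r_0)\le\theta(1-p^2).$$
If $\tau>0$, then (18) gives $p=-r_0\beta/\tau$. If $\tau=0$, it gives $r_0=0$. In both cases (14) yields $\Xi(c)\le\theta$, a contradiction. □

**Theorem 3** *Let $\alpha<2$ and let the norms be arbitrary. For every $\varepsilon>0$ there is $\kappa=\kappa(\alpha,\varepsilon)>0$ such that w.h.p. $0\notin P$ and*
$$\Xi(\gamma)\le\theta-\varepsilon\ \Longrightarrow\ \Pi=1,\qquad\qquad \Xi(\gamma)\ge\theta+\varepsilon\ \Longrightarrow\ \Pi\le1-\kappa.$$

*Proof* Let $\eta$ be given by Lemma 6 for $\varepsilon/2$. By Lemma 3 and Proposition 3, the tuple $(x,\lambda,Ax,A'\lambda)$ is $\eta$-balanced w.h.p. For any sequence of polyhedral norms, Lemmas 4 and 6 then show that w.h.p.
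$$\Xi(\gamma)\le\theta-\varepsilon/2\ \Longrightarrow\ (5),\qquad \Xi(\gamma)\ge\theta+\varepsilon/2\ \Longrightarrow\ (12).\tag{19}$$

For a general norm, fix $m$ and $n$ and approximate it by polyhedral norms. By Lemma 2, almost surely on $\{0\notin P\}$, the corresponding saddle points converge to the unique saddle point of the given norm. Their supports eventually contain $D$. By the strict inequalities in (4), they eventually equal $D$.

For each $m$ we can therefore choose a deterministic polyhedral norm which, outside an event of probability $1/m$, gives the same $D$ and changes $\gamma$ by at most $1/m$. Conditions (5) and (12) depend only on $A$ and $D$, and $\Xi$ is uniformly continuous. Hence (19) holds w.h.p. for the given norms, with $\varepsilon$ in place of $\varepsilon/2$. Proposition 1 now gives the first implication.

For the second, use Proposition 3(ii) to choose $\eta_1>0$ such that w.h.p. every element of $\Lambda_{\eta_1}$ vanishes at no more than $\eta m$ indices of $D$. By Lemma 3 and Proposition 3(i), we also have $D\ne T$ w.h.p.

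Suppose that $\Pi\ge1/(1+\eta_1)$, that is, $d_*(0,E)\le(1+\eta_1)\delta$. By Theorem 1, some $\mu\in\Lambda_{\eta_1}$ is supported in a set $I\in\mathcal D$. Choose $d$ with $A_Id=\mathbf 1$ and $Ad\le\mathbf 1$, and put $z=x-\gamma d$. Then
$$Az\ge Ax-\gamma\mathbf 1\ge0,$$
and $z\ne0$ because $D\neq T$. Moreover, $Az$ vanishes on $D\cap I$, which omits at most $\eta m$ elements of $D$. This contradicts (12), so we may take $\kappa=\eta_1/(1+\eta_1)$. □

**Theorem 4** *Consider $m$ active constraints with independent standard Gaussian coefficient vectors in $\mathbb R^n$, where $m\to\infty$ and $m/n\to\alpha\in(0,\infty)$. Let the norms on $\mathbb R^n$ be deterministic and otherwise arbitrary.*

*(i) If $\alpha<\alpha_*$ or $\alpha>2$, then $\Pi=1$ w.h.p.*

*(ii) If $\alpha_*<\alpha<2$, then for every $\varepsilon>0$ there is $\kappa=\kappa(\alpha,\varepsilon)>0$ such that w.h.p.*
$$J\le(\varrho(\alpha)-\varepsilon)m\ \Longrightarrow\ \Pi=1,\qquad\qquad J\ge(\varrho(\alpha)+\varepsilon)m\ \Longrightarrow\ \Pi\le1-\kappa.$$

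*(iii) Let $\alpha_*<\alpha<2$. For the Euclidean norm there is $\kappa=\kappa(\alpha)>0$ such that $\Pi\le1-\kappa$ w.h.p. There are also ellipsoidal norms for which $\Pi=1$ w.h.p.*

*Proof* (i) For $\alpha>2$, combine Theorem 2 and Proposition 1. For $\alpha<\alpha_*$, Lemma 5 gives $\Xi(\gamma)\le\Xi(\Gamma)<\theta$, so Theorem 3 applies.

(ii) W.h.p., $|J/m-\Phi(\gamma)|\le\varepsilon/2$. Since $\Phi$ is $\tfrac12$-Lipschitz, the two hypotheses imply $\gamma\le\gamma_{\rm cr}-\varepsilon$ and $\gamma\ge\gamma_{\rm cr}+\varepsilon$, respectively. Apply Lemma 5 and Theorem 3.

(iii) For the Euclidean norm, $\gamma\to\Gamma$ in probability by Proposition 3(iii), and $\Xi(\Gamma)>\theta$. Theorem 3 gives the first claim.

For the second, fix $c\in(0,\gamma_{\rm cr})$. Let $V$ be a coordinate subspace of dimension $\lfloor M_2(c)m\rfloor$, which is less than $n$ for large $m$. Put
$$\|y\|^2=|y_V|^2+m^2|y_{V^\perp}|^2.$$
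Let $\delta_V$ be the Euclidean value of (3) for the system restricted to $V$. By Proposition 3(iii), $\delta_V\to c$ in probability.

Since $\delta\ge\delta_V$, w.h.p. $\|x\|=\gamma/\delta=O(1)$, and hence $|x_{V^\perp}|=O(1/m)$. Also $\max_t|a_t|=O(\sqrt m)$ w.h.p. Therefore, w.h.p.,
$$\gamma\le\min_ta_t'x_V+O(m^{-1/2})\le\delta_V+O(m^{-1/2}).$$
As $\Xi(c)<\theta$, Theorem 3 gives $\Pi=1$ w.h.p. □

**Corollary 1** *In the setting of Theorem 4, let $\alpha<\alpha_*$. Then w.h.p. the moduli of subregularity, robust subregularity and metric regularity coincide. For the Euclidean norm, their common value tends in probability to $1/\Gamma$, where*
$$(1+\Gamma^2)\Phi(\Gamma)+\Gamma\varphi(\Gamma)=1/\alpha.$$
*If instead $\alpha_*<\alpha<2$ and the norm is Euclidean, the modulus of metric regularity still tends in probability to $1/\Gamma$. The other two moduli are w.h.p. at most $(1-\kappa)/\Gamma$, for some $\kappa=\kappa(\alpha)>0$.*

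*Proof* Combine Theorems 1 and 4 with Propositions 1 and 3(iii). □

**Remark 2** An invertible linear change of variables, applied also to the norm, preserves $\Pi$ and $J$. Hence Theorem 4(i) and (ii) hold, with the same constants, for independent centered Gaussian rows with any common deterministic positive definite covariance matrix.

## 6 Conclusions and further research

The table summarizes what holds w.h.p. for standard Gaussian systems.

| Active constraints per variable | Euclidean norm | Arbitrary norm |
|---|---|---|
| $0<\alpha<\alpha_*$ | $\Pi=1$ | $\Pi=1$ |
| $\alpha_*<\alpha<2$ | $\Pi\le1-\kappa$ | $\Pi=1$ if $J/m\le\varrho(\alpha)-\varepsilon$; $\ \Pi\le1-\kappa$ if $J/m\ge\varrho(\alpha)+\varepsilon$ |
| $\alpha>2$ | $\Pi=1$ | $\Pi=1$ |

Both endpoints in Theorem 4(i) are optimal. Apart from the endpoints themselves, the Euclidean norm has the largest possible window of failure. The following questions remain open.

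- The asymptotic results do not cover $\alpha=\alpha_*$, $\alpha=2$, or the case $J/m\to\varrho(\alpha)$. In the Euclidean case, Proposition 2 reduces the probability of equality to the distribution of $J$.
- Inside the window we bound $\Pi$ away from $1$, but we do not determine whether it converges or what its limit would be.
- For a specific norm, such as $\ell_1$ or $\ell_\infty$, Theorem 4(ii) reduces the question to the asymptotics of $J/m$ in the convex problem (3). We have not evaluated the resulting thresholds.
- The proofs rely on Gaussian comparison and Gaussian conditioning. We do not know whether $\alpha_*$ and $\varrho$ persist for other distributions of the coefficients.
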